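\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\CR}{\mathit{CR}}

\begin{document}

\title{An Order-optimal Online Algorithm for Data Centers with Convex Operational Cost and Switching Cost Offset}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Right-sizing saves energy by matching the number of active servers to the workload, but activating a server has a price. We study the model of Zhang, Zheng and Shroff, with $N$ data centers, divisible workload, nondecreasing convex operational costs and no look-ahead. Serving a unit of load costs at least $e_0>0$, activating it costs at most $\beta$, and activations up to a time-varying offset are free. Without offsets, they proved the ratio $1+\beta/(e_0+C)$ for an instance-dependent $C$ that can be arbitrarily small. They left convex costs with offsets open. We show that if the offsets in each slot are worth at most $\kappa e_0$ per unit of demand, the optimal competitive ratio is $1+\Theta(\min\{\beta/e_0,\,1+\ln N+\sqrt{\kappa}\})$. A deterministic algorithm attains this order without knowing $e_0$, $\kappa$ or the peak demand. As $N\to\infty$, we also determine two quantities up to a factor $1+o(1)$: the best instance-independent $C$ without offsets, and the best trade-off between multiplicative loss and additive loss from offsets when $e_0$ may be arbitrarily small.
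\end{abstract}

\section{Introduction}\label{sec:intro}
Electricity is a major expense of large Internet services, and much of it is drawn by lightly loaded servers. An operator with several sites can route work to the places where it is currently cheap and put the remaining servers to sleep. Waking them later costs energy, delay and wear. The operator must weigh these costs without knowing future prices or demand.

Lin et al.~\cite{lin2013,lin2012} formulated this task as online convex optimization with a linear switching cost. For heterogeneous data centers, their greedy algorithm is $(1+\beta/e_0)$-competitive, where $\beta$ is the largest unit switching cost and $e_0$ is a lower bound on the unit operational cost. Zhang, Zheng and Shroff~\cite{zzs} used regularization to obtain the ratio $1+\beta/(e_0+C)$. They also introduced a \emph{switching cost offset}: an amount of capacity that can be activated for free in each slot, for example with renewable energy. Two questions remain. First, $C$ depends on the run of the algorithm and has no positive lower bound, so their theorem does not improve the worst-case ratio. Second, their guarantee with offsets requires linear operational costs, and they leave the convex case open.

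In this paper, we answer both questions for divisible workload and nondecreasing convex costs. Let $R$ be the total value of the offsets, priced at the unit switching costs. For every $\eta$ at or above a threshold $\ell_N=\ln N+O(\ln\ln N)$, our algorithm satisfies
\begin{equation}\label{eq:headline}
\ALG\le\Big(1+\frac{\beta}{e_0+\beta/(\eta+1)}\Big)\OPT+\frac{R}{\eta},
\end{equation}
where $\OPT$ is the offline optimum, which also benefits from the offsets. Thus $C$ becomes an explicit constant, and the additive loss is only a $1/\eta$ fraction of the value of the offsets.

Our contributions are the following.
\begin{enumerate}
\item We give a deterministic algorithm that satisfies \eqref{eq:headline} (Theorem~\ref{thm:main}). Without offsets it also meets the bound of~\cite{zzs} on every instance.
\item Suppose that $e_0>0$ and that the offsets in each slot are worth at most $\kappa e_0$ per unit of demand. We prove that the optimal competitive ratio, deterministic or randomized, is
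\[
1+\Theta\big(\min\{\beta/e_0,\ 1+\ln N+\sqrt\kappa\}\big),
\]
with universal constants (Theorem~\ref{thm:offset}). In the corresponding bound of~\cite{zzs} for small offsets, the logarithm is multiplied by $1/(1-\kappa)$, which diverges at $\kappa=1$.
\item We prove two results that are sharp as $N\to\infty$. Without offsets, we find the largest $C$ for which the ratio $1+\beta/(e_0+C)$ is achievable, up to a factor $1+o(1)$ and uniformly in $\beta,e_0>0$ (Theorem~\ref{thm:bestC}). When $e_0$ may be arbitrarily small, a guarantee $\ALG\le A\cdot\OPT+B\cdot R$ requires $A\ge\ln N$ and $AB\ge1-o(1)$, which matches \eqref{eq:headline} (Theorem~\ref{thm:tradeoff}). The lower bounds here use time-varying capacities, which the model allows.
\end{enumerate}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} fixes the model. Section~\ref{sec:alg} presents and analyzes the algorithm, and Section~\ref{sec:offset} determines the effect of the offsets. Section~\ref{sec:num} evaluates the bounds and Section~\ref{sec:conclusion} concludes. The lower bounds and asymptotic estimates are proved in the Appendix.

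\section{Related Work}\label{sec:related}
The closest work is~\cite{zzs}, whose two theorems we recall in Sections~\ref{sec:alg} and~\ref{sec:offset}. The other papers discussed here have no offsets. For one data center, Lin et al.~\cite{lin2013} obtained the ratio $3$ and Bansal et al.~\cite{bansal2015} the ratio $2$. Albers and Quedenfeld~\cite{aq} obtained $2d+1+\epsilon$ in a discrete model with $d$ server types. General convex function chasing gives ratios linear in the dimension~\cite{sellke,argue}.

Buchbinder, Chen and Naor~\cite{bcn} obtained logarithmic ratios for covering problems with linear costs by entropic regularization. Shi, Lin and Jiao~\cite{slj} combined regularization with look-ahead, and gave upper and lower bounds in terms of the dimension and the ratio of switching to service coefficients. For monotone convex costs, Bansal and Coester~\cite{bc} gave an $O(\log N)$-competitive algorithm that allocates a fixed amount of resource on a weighted star. In view of these results, we do not claim the logarithmic order without offsets as new. Our contribution is the dependence on the offsets and the sharp form of $C$. Offsets change the problem substantially: with them, no bound depending on $N$ alone is possible, even for $N=1$.

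We build on several known ideas. The exponential response function comes from the regularizer of~\cite{bcn}. Treating each level of capacity separately appears in right-sizing~\cite{lu} and in the allocation problem for $k$-server~\cite{bbn10}. We use the knapsack-cover inequalities of Carr et al.~\cite{carr}, which Bansal, Buchbinder and Naor~\cite{bbn12} applied to online caching. The adversary that closes data centers one after another goes back to metrical task systems~\cite{bls}, and a version that closes half of them at a time appears in~\cite{slj}.

\section{System Model}\label{sec:model}
There are $N$ data centers with known unit switching costs $\beta_i>0$, and $\beta=\max_i\beta_i$. In slot $t$ the load balancer learns the demand $D(t)\ge0$, the operational costs $f_{i,t}$ and the offsets $r_i(t)\ge0$. It then chooses loads $s_i(t)$, knowing neither the later slots nor the horizon $T$. As in~\cite{zzs}, the offline problem is
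\begin{equation}\label{eq:problem}
\begin{aligned}
\min\ &\sum_{t=1}^T\sum_{i=1}^N\Big[f_{i,t}(s_i(t))+\beta_i\big(s_i(t)-s_i(t-1)-r_i(t)\big)^+\Big]\\
\text{s.t. }&\sum_{i=1}^N s_i(t)\ge D(t),\qquad s_i(t)\ge0,\qquad s_i(0)=0.
\end{aligned}
\end{equation}
We write $\OPT$ for its value and $\ALG$ for the cost of an online algorithm.

Operational costs are nonnegative, nondecreasing and convex. Precisely,
\[
f_{i,t}(s)=f_{i,t}(0)+\int_0^s c_{i,t}(u)\,du,
\]
where $0\le f_{i,t}(0)<\infty$ and the marginal cost $c_{i,t}:[0,\infty)\to[0,\infty]$ is nondecreasing. Infinite values express capacities. A data center with $f_{i,t}(0)=0$ and $c_{i,t}\equiv\infty$ is \emph{closed} in slot $t$. We assume that each demand can be met at finite marginal cost: there is $y\ge0$ with $\sum_iy_i\ge D(t)$ and $c_{i,t}$ bounded on $[0,y_i)$ for all $i$. This covers the continuously differentiable costs of~\cite{zzs}.

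Let $e_0\ge0$ satisfy $f_{i,t}(s)\ge e_0s$ for all $i,t,s$, and put $\gamma=\beta/e_0\in(0,\infty]$. The value of the offsets in slot $t$ is $R_t=\sum_i\beta_ir_i(t)$, and $R=\sum_tR_t$. For $e_0>0$ and $\kappa\ge0$, consider the instances with parameters $N,\beta,e_0$ that satisfy
\begin{equation}\label{eq:kappa}
R_t\le\kappa\,e_0D(t)\qquad\text{for all }t.
\end{equation}
We denote by $\CR^*(N,\beta,e_0,\kappa)$ the infimum of the numbers $\rho$ for which some online algorithm has $\ALG\le\rho\cdot\OPT$ on all of them.

Since \eqref{eq:problem} is convex, a randomized algorithm facing an oblivious adversary can be replaced by its expected dispatch at no greater cost. It therefore suffices to prove lower bounds for deterministic algorithms. Table~\ref{tbl:notation} collects the main symbols.

\begin{table}[h]
\centering
\caption{Main Symbols}\label{tbl:notation}
\renewcommand{\arraystretch}{1.2}
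\begin{tabular}{|c|l|}
\hline
Symbol & Meaning\\ \hline
$D(t)$, $s_i(t)$ & Demand, and load of data center $i$, in slot $t$\\ \hline
$f_{i,t}$, $c_{i,t}$ & Operational cost and marginal cost\\ \hline
$\gamma=\beta/e_0$ & Switching cost relative to operational cost\\ \hline
$R_t$, $R$ & Value of the offsets in slot $t$ and in total\\ \hline
$\kappa$ & Upper bound on $R_t/(e_0D(t))$\\ \hline
$\eta_t$, $\ell_N$ & Rate of the algorithm in slot $t$, and its threshold\\ \hline
\end{tabular}
\end{table}

\section{Layered Regularization Algorithm}\label{sec:alg}
We first recall the known guarantees for convex costs. We then describe our algorithm, analyze it for arbitrary offsets, and compare the bounds.

\subsection{The Greedy and Regularization Algorithms}
The greedy algorithm minimizes the cost of the current slot. It could choose the offline dispatch $y$ at cost at most $\sum_i[f_{i,t}(y_i)+\beta y_i]\le(1+\gamma)\sum_if_{i,t}(y_i)$. Hence the ratio $1+\gamma$ of~\cite{lin2012} holds with offsets too. The algorithm of~\cite{zzs} replaces the switching cost by a relative entropy. It has a parameter $\epsilon>0$ and needs $D_{\max}=\max_tD(t)$ in advance.

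\begin{theorem}[{\cite[Theorem IV.2]{zzs}}]\label{thm:old}
Without offsets, and for continuously differentiable costs, the dispatch $\tilde s$ of that algorithm costs at most $(1+\frac{\beta}{e_0+C})\OPT$, where
\[
C=\frac{\sum_{t,i}\beta_i\,\tilde s_i(t)\ln\frac{\tilde s_i(t)+\epsilon/N}{\tilde s_i(t-1)+\epsilon/N}}{\ln(1+ND_{\max}/\epsilon)\sum_tD(t)}.
\]
\end{theorem}

For one data center with constant demand, $C=\beta/T$. So the supremum of this bound over instances is still $1+\gamma$.

\subsection{Regularizing Each Layer}
We view data center $i$ as a stack of layers $u\ge0$, where layer $u$ has the linear cost $c_{i,t}(u)$. Each layer has a dual state $\mu_{i,t}(u)\in[0,\beta_i]$. State $0$ means fully active, and state $\beta_i$ means asleep. For a rate $\eta>0$, the active fraction in state $\mu$ is
\begin{equation}\label{eq:phi}
\phi_i(\mu)=\big((1+\delta)e^{-\eta\mu/\beta_i}-\delta\big)^+,\qquad\delta=\frac1{e^\eta-1}.
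\end{equation}
Thus $\phi_i(0)=1$, and $\phi_i$ vanishes on $[\beta_i,\infty]$. Integrals without limits are over $u\in[0,\infty)$, $|\cdot|$ is length, and $\infty\cdot0=0$.

An offset inserts $r_i(t)$ fully active layers at the bottom of the stack. The marginal cost then raises the state of each layer. Finally, a common price $\tau$ rises from zero and lowers the states until the demand is met. At price $\tau$ the lowest $a_i(\tau)$ layers are fully active, and a residual demand $S(\tau)$ remains. Above these layers, only the next $S(\tau)$ layers of each data center benefit from a further rise. This restriction removes the dependence on $D_{\max}$. Algorithm~\ref{alg:layer} gives the details.

\begin{algorithm}[h]
\caption{Layered Regularization}\label{alg:layer}
\begin{algorithmic}[1]
\State Input: rates $0<\eta_1\le\eta_2\le\cdots$, which may be chosen online
\State Set $\mu_{i,0}\equiv\beta_i$ for all $i$
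\For{$t=1,2,\dots$, using $\eta=\eta_t$ in \eqref{eq:phi},}
\State Shift: $\bar\mu_i(u)=0$ for $u<r_i(t)$, and $\bar\mu_i(u)=\mu_{i,t-1}(u-r_i(t))$ otherwise
\State Put $p_i=\bar\mu_i+c_{i,t}$, $\ a_i(\tau)=|\{u:p_i(u)\le\tau\}|$ and $\lambda^*=\min\{\tau\ge0:\sum_ia_i(\tau)\ge D(t)\}$
\State For $0\le\tau<\lambda^*$, put $S(\tau)=D(t)-\sum_ja_j(\tau)$ and $b_i(\tau)=a_i(\tau)+S(\tau)$
\State For $0\le\lambda\le\lambda^*$, put
\[
w_i(u,\lambda)=|\{\tau\in[0,\lambda):u<b_i(\tau)\}|,\qquad
X(\lambda)=\sum_i\int\phi_i\big((p_i(u)-w_i(u,\lambda))^+\big)\,du
\]
\State Let $\lambda_t$ be the least $\lambda\in[0,\lambda^*]$ with $X(\lambda)\ge D(t)$
\State Set $\mu_{i,t}(u)=\min\{\beta_i,(p_i(u)-w_i(u,\lambda_t))^+\}$ and dispatch $s_i(t)=\int\phi_i(\mu_{i,t}(u))\,du$
\EndFor
\end{algorithmic}
\end{algorithm}

If demands and offsets are integers and each $c_{i,t}$ is constant on the intervals $[j,j+1)$, then so are the states. In that case the algorithm stores one number per server and solves one monotone scalar equation per slot.

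To state the guarantee, define
\begin{equation}\label{eq:E}
G(\eta)=\sup_{z>0}\frac{(1+1/\eta)(1-e^{-z})-z/\eta}{1/\gamma+z/\eta},\qquad
E(\eta)=G(\eta)+\frac{N}{e^\eta-1}\cdot\frac{1}{1/\gamma+1/\eta}.
\end{equation}
Note that $G(\eta)>0$. Let $\ell_N$ be the least $\eta\ge2$ with $(e^\eta-1)/\eta\ge N$. This quotient increases with $\eta$ and lies between $e^{\eta/2}$ and $e^\eta$, so
\[
\ln N\le\ell_N\le\max\{2,2\ln N\}.
\]
For $N\ge4$ we have $\ell_N=\ln(1+N\ell_N)=\ln N+O(\ln\ln N)$.

\begin{theorem}\label{thm:main}
On every instance of the model in Section~\ref{sec:model}, Algorithm~\ref{alg:layer} is feasible and satisfies
\begin{align}
\ALG&\le\big(1+\max_tE(\eta_t)\big)\OPT+\sum_tR_t/\eta_t,\label{eq:main}\\
\ALG&\le\OPT+\beta\sum_tD(t)+\sum_tR_t/\eta_t.\label{eq:main2}
\end{align}
Moreover,
\begin{equation}\label{eq:Ebound}
E(\eta)\le\frac{\beta}{e_0+\beta/(\eta+1)}\le\min\{\gamma,\eta+1\}\qquad\text{for all }\eta\ge\ell_N.
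\end{equation}
In particular, every constant rate $\eta\ge\ell_N$ gives \eqref{eq:headline}.
\end{theorem}

The proof is primal-dual. We construct numbers $P_t\ge0$ whose sum is at most $\OPT$, and charge the amortized cost of slot $t$ to $P_t$. Fix a slot and write $D=D(t)$, $r_i=r_i(t)$, $c_i=c_{i,t}$ and $w_i=w_i(\cdot,\lambda_t)$. Put
\[
v_i=\min\{p_i,w_i\},\qquad \nu_i=\bar\mu_i+c_i-v_i,\qquad x_i=\phi_i(\nu_i),\qquad \bar x_i=\phi_i(\bar\mu_i).
\]
Then $\mu_{i,t}=\min\{\beta_i,\nu_i\}$ and $s_i(t)=\int x_i$. Finally, let
\[
V=\int_0^{\lambda_t}S(\tau)\,d\tau,\qquad F=\sum_if_{i,t}(0),\qquad P_t=F+V.
\]
The next lemma contains all that we need to know about the price.

\begin{lemma}\label{lem:price}
The numbers $\lambda^*$ and $\lambda_t$ exist. Each $\mu_{i,t}$ is nondecreasing and equals $\beta_i$ outside a bounded set. Furthermore:
\begin{enumerate}
\item[(a)] $\int v_i=V$ for each $i$;
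\item[(b)] $\sum_i\int_0^{y_i}v_i\ge V$ for every $y\ge0$ with $\sum_iy_i\ge D$;
\item[(c)] $\sum_i\int v_ix_i\le V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume inductively that $\mu_{i,t-1}$ has the stated properties. Then $p_i$ is nondecreasing, so $\{p_i\le\tau\}$ is an initial interval. Its length $a_i(\tau)\in[0,\infty]$ is nondecreasing and right-continuous in $\tau$. Since the demand can be met at finite marginal cost, $\lambda^*$ exists and is finite. For $\tau<\lambda^*$ we have $S(\tau)>0$, and $b_i(\tau)=D-\sum_{j\ne i}a_j(\tau)$ is nonincreasing and at most $D$.

Every $y\in[0,\infty]^N$ with $\sum_iy_i\ge D$ satisfies the knapsack-cover inequality
\begin{equation}\label{eq:kc}
\sum_i\min\{(y_i-a_i(\tau))^+,S(\tau)\}\ge S(\tau)\qquad(\tau<\lambda^*).
\end{equation}
Indeed, either one term equals $S(\tau)$, or the sum is at least $\sum_i(y_i-a_i(\tau))$.

The function $w_i(u,\lambda)$ is continuous in $\lambda$, nonincreasing in $u$, and zero for $u\ge D$. Thus $X$ is finite and continuous, by dominated convergence. We claim that $X(\lambda^*)\ge D$. If $\lambda^*=0$, all layers $u<a_i(0)$ are fully active, which suffices. Otherwise, let $b_i^*=\lim_{\tau\uparrow\lambda^*}b_i(\tau)$. Every $u<\min\{a_i(\lambda^*),b_i^*\}$ has $w_i(u,\lambda^*)=\lambda^*\ge p_i(u)$ and is fully active. Inequality \eqref{eq:kc} with $y_i=a_i(\lambda^*)$ gives $\sum_i\min\{a_i(\lambda^*),b_i(\tau)\}\ge D$, and the claim follows as $\tau\uparrow\lambda^*$. Hence $\lambda_t$ exists, and
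\begin{equation}\label{eq:tight}
\sum_i\int x_i=D\qquad\text{whenever }\lambda_t>0.
\end{equation}
The properties of $\mu_{i,t}$ follow from those of $p_i$ and $w_i$.

The conditions $\tau<p_i(u)$ and $u<b_i(\tau)$ both define initial intervals of $\tau$. Therefore
\[
v_i(u)=|\{\tau\in[0,\lambda_t):\tau<p_i(u),\ u<b_i(\tau)\}|.
\]
By Tonelli's theorem, every measurable $g\ge0$ satisfies
\begin{equation}\label{eq:fubini}
\int v_ig=\int_0^{\lambda_t}\int_{a_i(\tau)}^{b_i(\tau)}g(u)\,du\,d\tau.
\end{equation}
Taking $g=1$ proves (a). Taking $g=\mathbf 1_{[0,y_i]}$ and using \eqref{eq:kc} proves (b).

For (c), let $\tau<\lambda_t$ and $u<a_i(\tau)$. Then $u<b_i(\tau')$ for all $\tau'\le\tau$, so $w_i(u)\ge\tau\ge p_i(u)$ and $x_i(u)=1$. By \eqref{eq:tight},
\[
\sum_i\int_{a_i(\tau)}^{b_i(\tau)}x_i\le D-\sum_ia_i(\tau)=S(\tau).
\]
Now apply \eqref{eq:fubini} with $g=x_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
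Feasibility follows from the existence of $\lambda_t$.

\emph{Step 1: the offline cost.}
Let $y$ be a feasible schedule of finite cost, and put $W_t=\sum_i\int_0^{y_i(t)}\mu_{i,t}$. Since $0\le\mu_{i,t-1}\le\beta_i$, the shift satisfies
\[
\int_0^{y_i(t)}\bar\mu_i=\int_0^{(y_i(t)-r_i)^+}\mu_{i,t-1}
\le\int_0^{y_i(t-1)}\mu_{i,t-1}+\beta_i\big(y_i(t)-y_i(t-1)-r_i\big)^+.
\]
Using $\mu_{i,t}\le\bar\mu_i+c_i-v_i$ and Lemma~\ref{lem:price}(b), we get
\[
W_t\le W_{t-1}+(\text{cost of $y$ in slot $t$})-P_t.
\]
As $W_0=0$ and $W_T\ge0$, it follows that
\begin{equation}\label{eq:dual}
\sum_tP_t\le\OPT.
\end{equation}
Note that the offsets cause no loss in this bound.

\emph{Step 2: reduction to one layer.}
If $g:[0,\infty)\to[0,1]$ is integrable, then
\begin{equation}\label{eq:bathtub}
e_0\int g\le f_{i,t}\Big(\int g\Big)\le f_{i,t}(0)+\int c_ig.
\end{equation}
The second inequality holds because $c_i$ is nondecreasing, so moving the mass of $g$ to the lowest layers cannot increase $\int c_ig$.

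Let $\Phi_i(\mu)=\int_\mu^\infty\phi_i(\mu')\,d\mu'$. This function is convex, vanishes on $[\beta_i,\infty]$, and has $\Phi_i(0)\le\beta_i/\eta$. Define the potential $\Psi_t=\sum_i\int\Phi_i(\mu_{i,t})\ge0$ using the rate $\eta_t$, with $\Psi_0=0$.

For $\mu<\beta_i$ we have $\phi_i(\mu)=(e^{\eta\alpha}-1)/(e^\eta-1)$, where $\alpha=1-\mu/\beta_i\in(0,1]$. Its logarithmic derivative in $\eta$ is $\frac{\alpha}{1-e^{-\eta\alpha}}-\frac1{1-e^{-\eta}}$. This is nonpositive because $z/(1-e^{-z})$ is increasing. Raising the rate from $\eta_{t-1}$ to $\eta=\eta_t$ thus increases neither $\phi_i$ nor $\Phi_i$, and so
\[
\int\bar x_i\le s_i(t-1)+r_i,\qquad \sum_i\int\Phi_i(\bar\mu_i)\le\Psi_{t-1}+\frac{R_t}{\eta}.
\]
By the first inequality, the switching cost of data center $i$ is at most $\beta_i\int(x_i-\bar x_i)^+$. Together with \eqref{eq:bathtub}, this shows that the online cost $\ALG_t$ of slot $t$ satisfies
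\begin{equation}\label{eq:amort}
\ALG_t+\Psi_t-\Psi_{t-1}\le\frac{R_t}{\eta}+F+\sum_i\int Q_i,
\end{equation}
where
\[
Q_i=c_ix_i+\beta_i(x_i-\bar x_i)^++\Phi_i(\nu_i)-\Phi_i(\bar\mu_i).
\]

\emph{Step 3: the cost of one layer.}
Where $c_i$ is finite, convexity gives $\Phi_i(\nu_i)-\Phi_i(\bar\mu_i)\le x_i(\bar\mu_i-\nu_i)=x_i(v_i-c_i)$. Hence
\begin{equation}\label{eq:crude}
Q_i\le v_ix_i+\beta_i(x_i-\bar x_i)^+.
\end{equation}
This also holds where $c_i=\infty$, since there $x_i=0$ and $Q_i\le0$.

Let $J_i=\{u:v_i(u)>c_i(u)\}\subseteq[0,D)$. Outside $J_i$ we have $\nu_i\ge\bar\mu_i$, so $Q_i\le v_ix_i$. On $J_i$ we have $0\le\nu_i<\bar\mu_i\le\beta_i$. There we put $z=\eta(v_i-c_i)/\beta_i>0$. For $0\le\rho\le v_i-c_i$,
\[
\phi_i(\nu_i+\rho)=(x_i+\delta)e^{-\eta\rho/\beta_i}-\delta\le x_ie^{-\eta\rho/\beta_i}.
\]
Evaluating at the endpoint and integrating over $\rho$ give, respectively,
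\[
x_i-\bar x_i=(x_i+\delta)(1-e^{-z}),\qquad
\Phi_i(\nu_i)-\Phi_i(\bar\mu_i)\le\frac{\beta_i}{\eta}x_i(1-e^{-z}).
\]
Let $\theta=(1/\gamma+1/\eta)^{-1}$. Since $1-e^{-z}\le\min\{1,z\}$, we have $1-e^{-z}\le\theta(1/\gamma+z/\eta)$. Also, $\beta_i(1/\gamma+z/\eta)\le e_0+v_i-c_i$. Thus on $J_i$,
\begin{align*}
Q_i&\le v_ix_i+\beta_ix_i\big[(1+1/\eta)(1-e^{-z})-z/\eta\big]+\beta_i\delta(1-e^{-z})\\
&\le v_ix_i+\big(G(\eta)\,x_i+\delta\theta\big)(e_0+v_i-c_i).
\end{align*}

\emph{Step 4: summation.}
Apply \eqref{eq:bathtub} with $g=x_i\mathbf 1_{J_i}$ and with $g=\mathbf 1_{J_i}$. Parts (c) and (a) of Lemma~\ref{lem:price} then give
\[
\sum_i\int_{J_i}x_i(e_0+v_i-c_i)\le F+V=P_t,\qquad
\sum_i\int_{J_i}(e_0+v_i-c_i)\le F+NV\le NP_t.
\]
Using (c) once more,
\[
F+\sum_i\int Q_i\le\big(1+G(\eta)+N\delta\theta\big)P_t=(1+E(\eta))P_t.
\]
Summing \eqref{eq:amort} over $t$ and applying \eqref{eq:dual} proves \eqref{eq:main}.

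If $\lambda_t=0$, then $x_i\le\bar x_i$ everywhere. Otherwise \eqref{eq:tight} holds. In both cases \eqref{eq:crude} and (c) give $F+\sum_i\int Q_i\le P_t+\beta D$. The same summation proves \eqref{eq:main2}.

\emph{Step 5: the closed form.}
Let $\eta\ge\ell_N$. The numerator in the definition of $G(\eta)$ is at most $z$. Its maximum, attained at $z=\ln(1+\eta)$, is $1-\ln(1+\eta)/\eta\le1-1/\eta$. With $H(a,b)=(1/a+1/b)^{-1}$, these two bounds give $G(\eta)\le H((1-1/\eta)\gamma,\eta)$. The second term of $E(\eta)$ is at most $\theta/\eta=H(\gamma/\eta,1)$. The function $H$ is concave and homogeneous, hence superadditive. Therefore $E(\eta)\le H(\gamma,\eta+1)$, which is \eqref{eq:Ebound}. For $\gamma=\infty$, read $H(\infty,b)=b$.
\end{proof}

Without offsets, the rate $\eta=\ell_N$ replaces $C$ in Theorem~\ref{thm:old} by $\beta/(\ell_N+1)$ on all instances. Nothing is lost on instances where the original $C$ is larger. The dual bound in the proof of Theorem~\ref{thm:old} in~\cite{zzs} gives $\OPT\ge(e_0+C)\sum_tD(t)$. By \eqref{eq:main2}, Algorithm~\ref{alg:layer} therefore has ratio at most $1+\beta/(e_0+C)$ for that $C$ as well.

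We can also identify the best instance-independent constant. For $\xi\ge0$, let $\omega(\xi)$ be the unique root $\omega\ge1$ of $e^{\omega-1}-\omega=\xi$.

\begin{theorem}\label{thm:bestC}
For $\beta,e_0>0$, define $C^*$ by $\CR^*(N,\beta,e_0,0)=1+\beta/(e_0+C^*)$. As $N\to\infty$, uniformly in $\beta$ and $e_0$,
\[
C^*=(1+o(1))\,\frac{\beta+e_0}{\ln N}\;\omega\Big(\frac{e_0\ln N}{\beta+e_0}\Big).
\]
Algorithm~\ref{alg:layer} with $\eta=\ell_N$ attains this value up to the factor $1+o(1)$.
\end{theorem}

The proof is in the Appendix. When $\gamma/\ln N\to\infty$, the theorem gives $C^*\sim\beta/\ln N$. For fixed $\gamma$, it gives $C^*\sim(\beta+e_0)\ln\ln N/\ln N$.

\section{The Optimal Competitive Ratio with Switching Cost Offset}\label{sec:offset}
We now choose the rate according to the offsets. A small rate keeps the freely activated servers on for a long time, which raises the operational cost. A large rate turns them off quickly, which risks paying to activate them again. Under \eqref{eq:kappa} we have $R\le\kappa\cdot\OPT$, so every constant rate $\eta\ge\ell_N$ has competitive ratio at most
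\begin{equation}\label{eq:fixed}
1+\frac{\beta}{e_0+\beta/(\eta+1)}+\frac{\kappa}{\eta}.
\end{equation}
This suggests a rate near $\max\{\ell_N,\sqrt\kappa\}$.

The rate can be tuned online. Let $O_t\ge e_0D(t)$ be the least operational cost of meeting the demand of slot $t$. Starting from $\eta_0=\ell_N$, set
\begin{equation}\label{eq:rate}
\eta_t=\max\Big\{\eta_{t-1},\ \sqrt{R_t/O_t},\ \frac{R_t}{\beta D(t)}\Big\},
\end{equation}
with $\eta_t=\eta_{t-1}$ when $R_t=0$. Under \eqref{eq:kappa}, both denominators are positive when $R_t>0$. The rule uses none of $e_0$, $\kappa$, $D_{\max}$ and $T$.

\begin{theorem}\label{thm:offset}
Let $N\ge1$, $\beta,e_0>0$ and $\kappa\ge0$, and put $M=\min\{\gamma,\,1+\ln N+\sqrt\kappa\}$. On instances satisfying \eqref{eq:kappa}, Algorithm~\ref{alg:layer} with the rates \eqref{eq:rate} has competitive ratio at most
\[
1+\min\{2\gamma,\ 1+\ell_N+2\sqrt\kappa\}\le1+3M.
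\]
Conversely, $\CR^*(N,\beta,e_0,\kappa)\ge1+M/200$.
\end{theorem}

\begin{proof}[Proof of the upper bound]
By \eqref{eq:kappa} and \eqref{eq:rate},
\[
R_t/\eta_t\le\min\{\sqrt{R_tO_t},\ \beta D(t)\}\le\min\{\sqrt\kappa,\gamma\}\,O_t.
\]
Since $\sum_tO_t\le\OPT$, Theorem~\ref{thm:main} bounds the ratio by
\[
1+\min\{\gamma,\eta_T+1\}+\min\{\gamma,\sqrt\kappa\}.
\]
This is always at most $1+2\gamma$, which settles the case $\sqrt\kappa\ge\gamma$. If $\sqrt\kappa<\gamma$, then $R_t/(\beta D(t))\le\kappa/\gamma\le\sqrt\kappa$, so $\eta_T\le\max\{\ell_N,\sqrt\kappa\}$. The ratio is then also at most $2+\ell_N+2\sqrt\kappa$. Finally, $1+\ell_N\le3+2\ln N$.
\end{proof}

The lower bound is proved in the Appendix. Its $\sqrt\kappa$ term already arises for identical data centers with constant linear costs and constant offsets.

For comparison, Theorem V.1 of~\cite{zzs} assumes linear costs and gives the ratio $\Lambda(1+2\ln(1+ND_{\max}/D_{\min}))$. Here $\Lambda$ is one of
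\[
K_s=\frac1{1-\kappa_0}\quad\text{and}\quad K_c=\max\Big\{\frac{4\gamma D_{\max}}{r_{\min}},1\Big\},
\qquad\text{where }\kappa_0=\frac{r_{\max}\sum_i\beta_i}{e_0D_{\min}},
\]
and $K_s$ is available only if $\kappa_0<1$. Condition \eqref{eq:kappa} holds with $\kappa=\kappa_0$. Theorem~\ref{thm:offset} thus turns the factor $1/(1-\kappa_0)$ into an additive term $2\sqrt{\kappa_0}$, removes the dependence on $D_{\max}/D_{\min}$, and allows convex costs. By \eqref{eq:fixed}, the ratio $(1+o(1))\ln N$ remains achievable as long as $\kappa=o(\ln^2N)$.

When $e_0$ may be arbitrarily small, the two coefficients in \eqref{eq:headline} are asymptotically optimal together, for all rates $\eta\ge\ell_N$.

\begin{theorem}\label{thm:tradeoff}
Let $A,B\ge0$. Suppose that an online algorithm satisfies $\ALG\le A\cdot\OPT+B\cdot R$ on all instances with $N$ data centers and $\beta_i=1$, with no restriction on $e_0$ or on the offsets. Then
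\[
A\ge\sum_{j=1}^N\frac1j\qquad\text{and}\qquad AB\ge1-3\sqrt{\frac1A+\frac1N}.
\]
For every $A\ge\ell_N+2$, Algorithm~\ref{alg:layer} with $\eta=A-2$ has this property with $B=1/(A-2)$.
\end{theorem}

In the proof, the adversary grants free capacity and then waits. An algorithm that keeps too much of it pays too much operational cost. An algorithm that releases it too quickly is then asked for it, while data centers close one by one. The details are in the Appendix.

\section{Numerical Values of the Bounds}\label{sec:num}
Table~\ref{tbl:num} evaluates the proved bounds for a few parameter values. These are worst-case guarantees; we have not run trace-based simulations. The first three lower bounds come from Lemma~\ref{lem:elim}, with the sequence $(5,4,3,2,1)$ for $N=5$ and $(64,32,\dots,1)$ for $N=100$. The last comes from \eqref{eq:spike}. The gain over the greedy bound is already large for five data centers when switching is expensive.

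\begin{table}[h]
\centering
\caption{Bounds on the Competitive Ratio}\label{tbl:num}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$N$ & $\gamma$ & $\kappa$ & Greedy bound $1+\gamma$ & Rate $\eta$ & Bound \eqref{eq:fixed} & Lower bound\\ \hline
5 & 100 & 0 & 101 & 3 & 4.85 & 2.22\\ \hline
100 & 10 & 0 & 11 & 7 & 5.45 & 2.76\\ \hline
100 & 100 & 25 & 101 & 7 & 11.98 & 3.80\\ \hline
5 & $10^4$ & $10^4$ & 10001 & 100 & 201 & 12.5\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
We determined the order of the optimal competitive ratio for fractional right-sizing with nondecreasing convex costs and switching cost offsets. The algorithm regularizes each layer of capacity separately and treats an offset as a shift of the layers. As $N\to\infty$, it also attains the best constant $C$ without offsets, and the best additive loss from offsets when $e_0$ is unrestricted. We have not determined the exact ratio for fixed $N$, or the leading constant of the $\sqrt\kappa$ term in Theorem~\ref{thm:offset}.

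\section{Appendix}
In all lower bounds, $\beta_i=\beta$ for every $i$. The algorithm is deterministic, and we may assume that it puts no load on a closed data center. We begin with a lemma used in all three proofs.

\begin{lemma}\label{lem:elim}
Let $N\ge n_0\ge n_1\ge\dots\ge n_k=1$ be integers, and put $\sigma=\sum_{j=1}^k(1-n_j/n_{j-1})$. Then
\[
\CR^*(N,\beta,e_0,0)\ge1+\frac{\beta\sigma}{\beta+(k+1)e_0}.
\]
\end{lemma}

\begin{proof}
There are $k+1$ slots, each with demand $1$ and no offsets. An open data center has cost $e_0s$. In the first slot, $n_0$ data centers are open. In slot $j+1$, only the $n_j$ open data centers with the smallest loads in slot $j$ stay open.

The data centers closed at that point carried a total load of at least $1-n_j/n_{j-1}$. The last survivor carries at least $1$. Each data center starts empty, so its switching cost is at least $\beta$ times its load in its last open slot. Hence $\ALG\ge(k+1)e_0+\beta(1+\sigma)$. Using only the last survivor gives $\OPT\le(k+1)e_0+\beta$.
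\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:bestC}}
\begin{proof}
Put $L=\ln N$, $\xi=e_0L/(\beta+e_0)\in(0,L)$, $\omega=\omega(\xi)$, and
\[
\psi(z)=\frac{z+\xi e^{-z}}{1-e^{-z}}\qquad(z>0).
\]
Direct calculation gives
\[
(1-e^{-z})(\psi(z)-\omega)=e^{\omega-1-z}-(\omega-z),\qquad
(1-e^{-z})(1+z-\psi(z))=e^{-z}(e^z-1-z-\xi).
\]
Therefore
\begin{equation}\label{eq:psi}
\psi(z)\ge\omega\ \text{ for all }z>0,\qquad \psi(z)\le1+z\ \text{ for }z\ge\omega-1.
\end{equation}
In particular, $\omega\le\psi(1)\le2+\xi$. Since $\omega=1+\ln(\xi+\omega)$, we obtain $1+\ln(1+\xi)\le\omega\le1+\ln(2+2\xi)$.

\emph{Lower bound on $C^*$.}
Let $\eta=\ell_N\ge L$ and $C_0=(\beta+e_0)\omega/(\eta+1)$. Fix $z>0$ and put $q=1-e^{-z}$ and $a=(1+1/\eta)q$. Only those $z$ with $a>z/\eta$ matter for $G(\eta)$. For them,
\begin{align*}
\frac{e_0+\beta z/\eta}{a-z/\eta}
&\ge\frac{e_0+\beta z/\eta}{a}\Big(1+\frac{z}{\eta a}\Big)
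\ge\frac1a\Big(e_0+\frac{(\beta+e_0)z}{\eta+1}\Big)\\
&\ge\frac{\eta}{\eta+1}\Big(e_0+\frac{\beta+e_0}{\eta+1}\,\psi(z)\Big)
\ge\frac{\eta}{\eta+1}(e_0+C_0).
\end{align*}
The second inequality uses $\eta a\le\eta+1$. The third uses $e_0/q=e_0+e_0e^{-z}/q$ and $e_0\ge(\beta+e_0)\xi/(\eta+1)$. Thus $G(\eta)\le(1+1/\eta)\beta/(e_0+C_0)$.

From $\omega\le2+\xi$ and $\eta\ge2$ we get $C_0\le2\beta/\eta+2e_0$, so $e_0+C_0\le3(e_0+\beta/\eta)$. The second term of $E(\eta)$ is therefore at most $(3/\eta)\beta/(e_0+C_0)$, and
\[
E(\eta)\le\Big(1+\frac4\eta\Big)\frac{\beta}{e_0+C_0}.
\]
By Theorem~\ref{thm:main}, the algorithm achieves the constant
\[
\frac{\beta}{E(\eta)}-e_0\ge C_0\Big(1-\frac4\eta-\frac{4e_0}{\eta C_0}\Big),
\qquad\text{where}\quad\frac{e_0}{\eta C_0}=\frac{\eta+1}{\eta}\cdot\frac{\xi}{L\omega}.
\]
The quotient $\xi/(L\omega)$ is at most $1/\sqrt L$ if $\xi\le\sqrt L$, and at most $1/\ln(1+\sqrt L)$ otherwise. It thus tends to zero uniformly. As $\eta+1=(1+o(1))L$, the achieved constant, and hence $C^*$, is at least $(1-o(1))(\beta+e_0)\omega/L$.

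\emph{Upper bound on $C^*$.}
Take $z=\omega-1+1/L$ and $q=1-e^{-z}$, so that $1/L\le z=O(\ln L)$. Put $k=\lfloor(L+\ln q)/z\rfloor$. Then $kz=L-O(\ln L)$ uniformly, and $k\ge1$ for large $N$. Define $n_k=1$ and $n_{j-1}=\lceil e^zn_j\rceil$. We have
\[
n_0\le\sum_{j=0}^ke^{jz}\le\frac{e^{kz}}q\le N\qquad\text{and}\qquad\sigma\ge kq.
\]
Lemma~\ref{lem:elim} gives
\[
C^*\le\frac{\beta+(k+1)e_0}{kq}-e_0=\frac{(\beta+e_0)/k+e_0e^{-z}}{q}
\le(1+o(1))\frac{\beta+e_0}{L}\,\psi(z).
\]
By \eqref{eq:psi}, $\psi(z)\le\omega+1/L=(1+o(1))\omega$, which completes the proof.
\end{proof}

\noindent\textbf{Proof of the lower bound in Theorem~\ref{thm:offset}}
\begin{proof}
Write $\CR^*=\CR^*(N,\beta,e_0,\kappa)$, $M_0=\min\{\gamma,1+\ln N\}$ and $h=\min\{\gamma,\sqrt\kappa\}$. Then $M\le M_0+h$.

\emph{Part 1: instances without offsets.} We show that
\begin{equation}\label{eq:nooffset}
\CR^*\ge1+M_0/18.
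\end{equation}
For $N\ge2$, apply Lemma~\ref{lem:elim} with $k=\lfloor\log_2N\rfloor$ and $n_j=2^{k-j}$. This gives
\[
\CR^*-1\ge\frac{\beta k/2}{\beta+2ke_0}\ge\frac{\min\{\gamma,k\}}6,
\]
and \eqref{eq:nooffset} follows from $1+\ln N\le3k$.

For $N=1$, let the capacity be $1$. Slot 1 has demand $1$ and cost $f(s)=e_0$ on $[0,1]$. Slot 2 has demand $0$ and cost $f(s)=e_0+\beta s/2$ on $[0,1]$. If $s_1(2)\ge1/2$, the input ends, with $\ALG\ge2e_0+5\beta/4$ and $\OPT=2e_0+\beta$. Otherwise a copy of slot 1 follows, with $\ALG\ge3e_0+7\beta/4$ and $\OPT\le3e_0+3\beta/2$. In both cases the ratio exceeds $1$ by at least $\beta/(12e_0+6\beta)\ge\min\{\gamma,1\}/18$.

\emph{Part 2: instances with offsets.} We show that
\begin{equation}\label{eq:spike}
\CR^*\ge h/8.
\end{equation}
We may assume $h\ge1$. Put $r=h^2/\gamma\le h$, and let $f_{i,t}(s)=e_0s$ and $r_i(t)=r/N$ for all $i$ and $t$. If $\sum_is_i(t-1)<h$, then slot $t$ is a \emph{spike} and has $D(t)=3h$. Otherwise $D(t)=1$. Since $R_t=e_0h^2$, condition \eqref{eq:kappa} holds. Let $T_1$ be the number of spikes and $T_0=T-T_1$.

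In a spike, the algorithm pays a switching cost of at least $\beta(3h-h-r)\ge\beta h$. In the slot before any other slot, it pays an operational cost of at least $e_0h$. Hence
\[
\ALG\ge h(e_0T_0+\beta T_1).
\]

Offline, divide the total load $y(t)=\max_{t\le t'\le T}\{D(t')-r(t'-t)\}$ equally among the data centers. This schedule is feasible, and $y(t)\le y(t-1)+r$ for $t\ge2$. It therefore pays for switching only in slot 1, at most $3h\beta$. Moreover,
\[
y(t)\le\mathbf 1\{t\text{ is not a spike}\}+\sum_{\text{spikes }t'\ge t}\big(3h-r(t'-t)\big)^+.
\]
When this is summed over $t$, each spike contributes at most $3h+9h^2/(2r)=3h+9\gamma/2\le8\gamma$. Thus
\[
\OPT\le e_0T_0+8\beta T_1+3h\beta.
\]
Letting $T\to\infty$ proves \eqref{eq:spike}.

\emph{Combining the parts.}
If $h\le10M_0$, then $M\le11M_0$, and \eqref{eq:nooffset} gives $\CR^*-1\ge M/198$. Otherwise $M_0<h\le\gamma$, so $M_0=1+\ln N\ge1$ and $h>10$. Then \eqref{eq:spike} gives $\CR^*-1\ge h/40\ge M/44$.
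\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:tradeoff}}
\begin{proof}
The last assertion is \eqref{eq:headline} with $e_0=0$. The bound on $A$ follows from Lemma~\ref{lem:elim} with $n_j=N-j$ and $k=N-1$, as $e_0\to0$.

For the bound on $AB$, put $\zeta=\sqrt{1/A+1/N}$. We may assume $B<1/A$ and $\zeta<1/3$. Let $m=\lceil\zeta N\rceil\le N$ and fix $\varepsilon>0$. An open data center has cost $\varepsilon s$. Every data center has offset $1$ in slot 1 and offset $0$ afterwards, so $R=N$.

First consider the \emph{quiet} input, in which all data centers stay open and the demand is always zero. Let $\bar s_t$ be the algorithm's average load per data center in slot $t$. Every prefix of this input has $\OPT=0$, so the guarantee implies
\begin{equation}\label{eq:quiet}
\varepsilon\sum_{t\ge1}\bar s_t\le B.
\end{equation}

Next, fix $t\ge1$ and put $\rho=\max\{\bar s_t,m/N\}$. We claim that
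\begin{equation}\label{eq:hold}
\rho\ge\alpha e^{-A\varepsilon(t+N)},\qquad\text{where }\alpha=\frac{m}{m+1}e^{-BN/m}.
\end{equation}
This is clear if $\rho>1$. Otherwise let $n=\lfloor m/\rho\rfloor$, so that $m\le n\le N$. Follow the quiet input through slot $t$, and let the demand be $m$ afterwards. In slot $t+1$, keep open only the $n$ least loaded data centers. Their total load in slot $t$ was at most $n\rho\le m$. In each further slot, close the most loaded open data center, and stop after the slot in which $m$ are open. This takes $n-m+1\le N$ slots.

When $j$ data centers are open, the most loaded one carries at least $m/j$. The loads of the $n$ data centers in their last open slots therefore sum to at least $m+\sum_{j=m+1}^nm/j$. Subtracting their loads in slot $t$, we find that the switching cost is at least
\[
\sum_{j=m+1}^n\frac mj\ge m\ln\frac{n+1}{m+1}\ge m\ln\frac{m}{(m+1)\rho}.
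\]
Offline, one unit can be activated for free in slot 1 at each of the $m$ survivors and then kept on. Hence $\OPT\le\varepsilon m(t+N)$, and the guarantee gives
\[
m\ln\frac{m}{(m+1)\rho}\le A\varepsilon m(t+N)+BN.
\]
This is \eqref{eq:hold}.

Whenever the right side of \eqref{eq:hold} exceeds $m/N$, it is a lower bound on $\bar s_t$. Substitute these bounds into \eqref{eq:quiet} and let $\varepsilon\to0$. The resulting Riemann sums converge, and we get
\[
B\ge\int_0^\infty\alpha e^{-Au}\,\mathbf 1\{\alpha e^{-Au}>m/N\}\,du\ge\frac{\alpha-m/N}{A}.
\]
Finally, $\alpha\ge1-(1+BN)/m\ge1-N\zeta^2/m\ge1-\zeta$, and $m/N\le\zeta+1/N\le2\zeta$. Therefore $AB\ge1-3\zeta$.
\end{proof}

\end{document}
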